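\documentclass[12pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newenvironment{proof}[1][Proof]{\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Part}[1]{\par\medskip\noindent\textbf{\underline{Part #1:}} }
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Post}{\mathrm{Pr}_{\varepsilon}}
\begin{document}

\title{On Consistency of Approximate Bayesian Computation with Many Uninformative Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consistency of approximate Bayesian computation (ABC) is usually traced to a one-to-one
binding function, the map from the parameters to the limit of the summary statistics. A
statistic whose limit is free of the parameters adds nothing to this map, and is regarded as
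useless but harmless. We show that a growing number $K$ of such statistics is neither. We
prove a large deviation principle that determines how the ABC posterior chooses among the
parameter values that the binding function cannot separate. At small tolerances it chooses
the true value, so that ABC can be consistent with a binding function that is identically
zero. At the polynomially small acceptance rates suggested by existing theory, it chooses
the value at which the statistics have least variance, whether or not that value is true.
Recovering a noisier truth takes a number of simulations exponential in $K$. With sample
size $T$ and $\log T=o(K)$, the results cover bounded moments of independent data for
$K=o(\sqrt T)$, and autocovariances of Gaussian moving averages for $K=o(T/\log^5T)$, the
latter with no lower limit on the tolerance. We illustrate them in the MA(2) model, and show
that perturbing the observed statistics restores consistency at subexponential cost.

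\bigskip\noindent\emph{MSC2020 Subject Classification}: 62F15, 62F12, 60F10, 62M10
\end{abstract}

\section{Introduction}

The asymptotic theory of approximate Bayesian computation (ABC) is organized around the
binding function $b(\theta)$, the probability limit of the summary statistics. Frazier,
Martin and Robert (2015), hereafter FMR, link Bayesian consistency to $b$ being one-to-one.
Their leading example is a moving average model of order two, in which the autocovariances
at lags zero and one are shared by two parameter values. They observe that appending the
sample autocovariance at lag three does not help, because its limit is zero everywhere. They
also propose a diagnostic in which statistics are appended until the posterior stops moving.

This paper asks what happens if one keeps appending such statistics: lag three, then lag
four, and so on. The binding function retains exactly the same two roots, so one might
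expect the posterior to retain two modes. In fact it collapses onto one of them, and which
one depends on the tolerance. If the acceptance rate is $T^{-a}$ for any $a\ge1$, the
posterior collapses onto the root at which the appended statistics have the smaller
variance. For an open set of true values this is the wrong root. Only when the acceptance
rate is exponentially small in the number of statistics does the posterior move to the right
one. We derive these facts from a general theorem, which gives the exponential rate of the
posterior probabilities and of the acceptance rate as a function of the tolerance.

Existing results do not reach this regime. Frazier \textit{et al.} (2018) and Li and
Fearnhead (2018) treat a fixed number of statistics, and the former describe injectivity of
$b$ as necessary for posterior concentration. Lawless \textit{et al.} (2023) allow a fixed
number of statistics that converge slowly or not at all, provided that the others identify
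the parameter. Nguyen (2026) lets the dimension grow and obtains minimax rates with an
exponential simulation budget. There, identification again comes from the centres of the
statistics, and the tolerance is a large multiple of their sampling error. For
quasi-posteriors under partial identification, Jiang (2016) obtains limits that remain
spread over the identified set.

Three ideas from elsewhere are close to ours. Han and Phillips (2006) show that the
variability of many weak moment conditions enters the limit of a GMM criterion, and can draw
the estimator to a false value. The selection of the least noisy root is an ABC counterpart
of this effect, but a GMM criterion has no tolerance with which to reverse it. Dean
\textit{et al.} (2014) show that ABC maximum likelihood on raw data has a bias that vanishes
with the tolerance. Finally, our exponent is the rate function of a mismatched Gaussian
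codebook in lossy data compression; see Dembo and Kontoyiannis (2002), whose Example 1 is
the scalar case. The main technical task here is to show that this Gaussian exponent governs
non-Gaussian statistics, on exponentially rare events and in high dimension.

Section 2 describes the setting. Section 3 gives the limit theorem, verifies its conditions
in two classes of models, and deduces consistency without injectivity. Section 4 treats
tolerances that are set through an acceptance rate, and returns to the example of FMR.
Section 5 gives a remedy for the resulting inconsistency, and Section 6 closes with a
discussion. The theorems and corollaries are proved in an appendix.

\section{ABC with Uninformative Statistics: the Basic Setting}

Let $\Theta\subset\mathbb R^p$ be compact, and let the data $y=(y_1,\dots,y_T)'$ be
generated at $\theta^0\in\Theta$. The accept/reject algorithm draws $\theta$ from a prior
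$\Pi$, simulates a sample $z$ of size $T$ from $P_\theta$, and keeps $\theta$ if
$\|\eta(z)-\eta(y)\|\le\varepsilon$. Here $\eta$ is a vector of $K=K_T$ statistics, and
$\|\cdot\|$ is the Euclidean norm (for matrices, the operator norm). The ABC likelihood,
acceptance rate and posterior are
\[
L_T(\theta)=P_\theta\{\|\eta(z)-\eta(y)\|\le\varepsilon\mid y\},\quad
\alpha_T(\varepsilon)=\int_\Theta L_T\,d\Pi,\quad
\Post(S|\eta(y))=\frac{\int_SL_T\,d\Pi}{\alpha_T(\varepsilon)} .
\]
Each accepted draw costs $1/\alpha_T(\varepsilon)$ simulations on average. Throughout, $c$
and $C$ denote positive constants that do not depend on $T$ or $\theta$.

\begin{description}
\item[Definition 1:] For tolerances $\varepsilon_T>0$, the ABC posterior
\textit{concentrates} on a closed set $S$ if its mass on each neighbourhood of $S$ tends to
one in probability. It is \textit{consistent} if it concentrates on $\{\theta^0\}$.

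\item[{Assumption [P]:}] Every ball of radius $r\le1$ centred in $\Theta$ has prior mass at
least $cr^p$.

\item[{Assumption [U0]:}] $\log T=o(K)$ and $K=o(T)$. For a fixed $d\ge0$, the first $d$
coordinates of $b(\theta)\in\mathbb R^K$ form a fixed Lipschitz map, and the others are zero.
\end{description}

We call the last $K-d$ statistics \textit{uninformative}, and we call the points of
$\Theta_0=\{\theta:b(\theta)=b(\theta^0)\}$ \textit{roots}. When $d=0$ every point of
$\Theta$ is a root. Put
\[
X_\theta=\sqrt T\{\eta(z)-b(\theta)\},\quad x=\sqrt T\{\eta(y)-b(\theta^0)\},\quad
\Delta_\theta=\sqrt T\{b(\theta^0)-b(\theta)\},\quad D_T=\frac{T\varepsilon_T^2}{K},
\]
and $w_\theta=x+\Delta_\theta$. A draw is accepted exactly when
$\|X_\theta-w_\theta\|^2\le D_TK$. Thus $D_T$ is the squared tolerance per statistic, on the
scale of the sampling error. Note that $\varepsilon_T\to0$ whenever $D_T$ is bounded.

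\section{Uninformative Statistics and Consistency}

\subsection{The Limit of the ABC Posterior}

Let $\phi_V$ be the $N(0,V)$ density, write $v$ for $vI$, and define the smoothed density
$p_{\theta,v}(w)=E\,\phi_v(w-X_\theta)$. The following conditions say that $X_\theta$
behaves like a $N(0,G_\theta)$ vector. We write $G_0$ for $G_{\theta^0}$.

\begin{description}
\item[{[U1]}] The symmetric $K\times K$ matrices $G_\theta$ have eigenvalues in $[c,C]$, and
$\|G_\theta-G_{\tilde\theta}\|\le C\|\theta-\tilde\theta\|$. For all $\theta$ and $v\ge0$
the following limits exist:
\[
\sigma^2(\theta)=\lim\frac{\tr G_\theta}{K},\qquad
\Psi(\theta,v)=\lim\frac{\log\det(G_\theta+v)+\tr\{(G_\theta+v)^{-1}G_0\}}{2K}.
\]

\item[{[U2]}] Uniformly in $\theta$, $\|EX_\theta\|^2=o(K)$ and
$E\|X_\theta\|^2\le\tr G_\theta+o(K)$. For every deterministic sequence of symmetric
matrices $M$ of bounded norm, $x'Mx=\tr(MG_0)+o_P(K)$.

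\item[{[U3]}] For each compact interval $\mathcal V\subset(0,\infty)$ there is a $C$ such
that, for every $A>0$:
\begin{description}
\item[{[U3(1)]}] $\log p_{\theta,v}(w_\theta)=\log\phi_{G_\theta+v}(w_\theta)+o_P(K)$,
uniformly over $v\in\mathcal V$ and $\|\Delta_\theta\|\le A\sqrt K$;
\item[{[U3(2)]}] with probability tending to one, $\log p_{\theta,v}(w_\theta)\le-(A-C)K$
whenever $v\in\mathcal V$ and $\|\Delta_\theta\|>A\sqrt K$.
\end{description}
\end{description}
We say that [U3$^+$] holds if [U3] also holds for the intervals $\mathcal V=(0,v_1]$,
$v_1<\infty$. For $D\ge0$ define
\[
J(\theta,D)=\sup_{t>0}\left\{\Psi(\theta,D/t)+\tfrac12\log t-\tfrac12t\right\}.
\]
Let $I_D(\theta)=J(\theta,D)-\min_{\Theta_0}J(\cdot,D)$ on $\Theta_0$, and $I_D=\infty$
elsewhere.

\begin{theorem}\label{thm1}
Assume [P] and [U0]--[U3]. Let the tolerance, which may depend on $y$, satisfy
$D_T\overset{P}{\to}D\in[0,\infty)$. If $D=0$, assume also [U3$^+$]. Let $F$ be closed and
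$O$ be open in $\Theta$, and let $a_1<\inf_FI_D$ and $a_2>\inf_OI_D$. Then, with probability
tending to one,
\[
\Post(F|\eta(y))\le e^{-a_1K},\qquad \Post(O|\eta(y))\ge e^{-a_2K}.
\]
In particular, the ABC posterior concentrates on the minimizers of $J(\cdot,D)$ over
$\Theta_0$. Moreover,
\begin{equation}\label{rate}
K^{-1}\log\alpha_T(\varepsilon_T)=\tfrac12\log D_T-\min_{\Theta_0}J(\cdot,D)+o_P(1).
\end{equation}
\end{theorem}

\begin{description}
\item[Remark 1] If $\theta^0$ is the unique minimizer, ABC is consistent. If $\theta^0$ is
not a minimizer, a neighbourhood of it has exponentially small posterior probability. The
prior plays no part in the choice.

\item[Remark 2] Two effects compete in $J$. By [U2], uniformly in $\theta$,
\begin{equation}\label{second}
E\{\|X_\theta-x\|^2\mid y\}\le K\{\sigma^2(\theta)+\sigma^2(\theta^0)+o_P(1)\}.
\end{equation}
This favours roots with small $\sigma^2(\theta)$, and it decides the matter if typical
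simulations can be accepted. At small tolerances only simulations that reproduce the
observed noise are accepted. The criterion then becomes $J(\theta,0)=\Psi(\theta,0)-1/2$, a
negative Gaussian log-likelihood, which favours the correct covariance.
\end{description}

\subsection{Verification of the Conditions}

Write $\av{\chi}=(2\pi)^{-1}\int_{-\pi}^{\pi}\chi(\omega)\,d\omega$.

\begin{theorem}\label{thm2}
(i) Let the $y_t$ be i.i.d.\ and $\eta(y)=T^{-1}\sum_th(y_t)$, where every coordinate of $h$
is bounded by $C$. Put $b(\theta)=E_\theta h$ and $G_\theta=\operatorname{Var}_\theta h$. If
[U0] and [U1] hold and $K=o(\sqrt T)$, then [U2] and [U3] hold.

(ii) Let $y_t=\sum_{k=0}^q\psi_k(\theta)e_{t-k}$, with $e_t$ i.i.d.\ $N(0,1)$ and $\psi_k$
Lipschitz, and suppose that $f_\theta(\omega)=|\sum_k\psi_k(\theta)e^{ik\omega}|^2$ never
vanishes. Fix $\mathcal J\subset\{0,\dots,q\}$, possibly empty. Let $\eta$ consist of the
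$K$ sample autocovariances
\[
\eta_j(y)=T^{-1}\sum_{t=j+1}^Ty_ty_{t-j},\qquad
j\in\mathcal L=\mathcal J\cup\{q+1,\dots,m\}.
\]
If $\log T=o(K)$ and $K=o(T/\log^5T)$, then [U0]--[U2] and [U3$^+$] hold. With
$g_\theta=f_\theta^2$ and $g_0=g_{\theta^0}$, we have
$(G_\theta)_{jk}=2\av{g_\theta\cos j\omega\cos k\omega}$ and
\begin{equation}\label{spec}
\sigma^2(\theta)=\av{g_\theta},\quad
\Psi(\theta,v)=\frac12\av{\log(g_\theta+v)+\frac{g_0}{g_\theta+v}},\quad
\frac{\tr(G_\theta-G_0)^2}{K}\to\av{(g_\theta-g_0)^2}.
\end{equation}
\end{theorem}

\begin{description}
\item[Remark 3] In (ii), $G_\theta$ is the asymptotic covariance of Bartlett (1946). The
proof gives a local limit theorem, equation \eqref{llt}, for the joint density of a nearly
linear number of sample autocovariances. It is this that permits arbitrarily small
tolerances.
\end{description}

\subsection{Consistency without a One-to-one Binding Function}

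In place of injectivity of $b$, we ask that the covariances separate the roots.
\begin{description}
\item[{[U4]}] $\liminf K^{-1}\tr(G_\theta-G_0)^2>0$ for every root $\theta\ne\theta^0$.
\end{description}
By \eqref{spec}, in the moving average case [U4] holds whenever the model itself is
identified, whichever lags $\mathcal J$ are used.

\begin{corollary}\label{cor1}
Assume [P] and [U0]--[U4].
(i) Under [U3$^+$], ABC is consistent whenever $\varepsilon_T=o(\sqrt{K/T})$.
(ii) With or without [U3$^+$], it is consistent for some sequence
$\varepsilon_T=o(\sqrt{K/T})$.
(iii) If $\Theta_0$ is finite, there is a $D_0>0$ such that it is consistent whenever
$D_T\overset{P}{\to}D\in(0,D_0)$.
\end{corollary}

In the examples $\Theta$ is compact and convex with non-empty interior, and the prior is
uniform, so that [P] holds.

\begin{example}[A Binding Function that is Identically Zero]\upshape
In Theorem \ref{thm2}(ii), let $\theta=(\psi_0,\dots,\psi_q)'$ range over invertible models
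with $\psi_0>0$, let $\theta^0$ be an interior point, and take $\mathcal J=\emptyset$. Every
statistic then converges to zero under every $\theta$. Nevertheless, for deterministic
tolerances,
\[
\text{ABC is consistent if and only if }\varepsilon_T=o(\sqrt{K/T}).
\]
Sufficiency is Corollary \ref{cor1}. For necessity, suppose that $D_T\to D\in(0,\infty]$
along a subsequence. If $D\ge2\sigma^2(\theta^0)$, then \eqref{second} and Markov's
inequality bound $L_T$ below on an open set where $\sigma^2\le\sigma^2(\theta^0)-c$. That
set keeps positive posterior mass. If $D<2\sigma^2(\theta^0)$, rescale $\theta^0$ so that
$g_\theta=ug_0$. Then
\[
2J(\theta,D)-\log D=\sup_{s>0}\left\{\av{\log(1+sug_0)+\frac{sg_0}{1+sug_0}}-sD\right\}.
\]
The maximand is strictly concave, and its maximizer $s$ is positive at $u=1$. By the
envelope theorem the derivative in $u$ at $u=1$ is $\av{sg_0/(1+sg_0)^2}>0$. Hence
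$\theta^0$ does not minimize $J(\cdot,D)$.
\end{example}

\begin{example}[An Intractable Model]\upshape
Let the $y_t$ be i.i.d.\ symmetric stable, with characteristic function
$\exp(-|\theta_2u|^{\theta_1})$ and $\Theta\subset(0,2]\times(0,\infty)$. Take
$h_j(y)=\sqrt2\sin(jy)$, $j=1,\dots,K$, with $\log T=o(K)$ and $K=o(\sqrt T)$. By symmetry
$b\equiv0$. Here $(G_\theta)_{jk}=2\av{g_\theta\sin j\omega\sin k\omega}$, where
$g_\theta(\omega)=\sum_{k\in\mathbb Z}\exp(-|\theta_2k|^{\theta_1})e^{ik\omega}$ is $2\pi$
times the wrapped density. This function is positive, is Lipschitz in $\theta$, and
determines $\theta$. The limits \eqref{spec} again hold (see Part 1 of the proof of Theorem
\ref{thm2}(ii)). By Theorem \ref{thm2}(i) and Corollary \ref{cor1}(ii), ABC is consistent
for both parameters at suitable tolerances.
\end{example}

\section{Consistency and the Acceptance Rate}

\subsection{Selection of the Quietest Root}

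Users of ABC usually fix the proportion $\bar\alpha_T$ of draws to be kept. This amounts to
taking
\begin{equation}\label{quant}
\varepsilon_T=\inf\{\varepsilon>0:\alpha_T(\varepsilon)\ge\bar\alpha_T\}.
\end{equation}
Let $\Theta_*$ be the set of \textit{quietest} roots, that is, the minimizers of $\sigma^2$
over $\Theta_0$. Put
\[
D_*=\sigma^2(\theta^0)+\min_{\Theta_0}\sigma^2,\qquad
R(\theta,D)=J(\theta,D)-\tfrac12\log D,\qquad \mathcal R(D)=\min_{\Theta_0}R(\cdot,D).
\]

\begin{theorem}\label{thm3}
Assume [P] and [U0]--[U3]. Then $\mathcal R$ is a continuous decreasing bijection from
$(0,D_*]$ onto $[0,\infty)$. In (i)--(iii), let $\varepsilon_T$ be given by \eqref{quant},
where $\bar\alpha_T=o\{(K/T)^{p/2}\}$ and $K^{-1}\log(1/\bar\alpha_T)\to r\in[0,\infty)$.
\begin{description}
\item[(i)] $D_T\overset{P}{\to}\mathcal R^{-1}(r)$, so Theorem \ref{thm1} applies with this
value of $D$.
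\item[(ii)] If $r=0$, the ABC posterior concentrates on $\Theta_*$.
\item[(iii)] If $\theta^0\notin\Theta_*$, there is an $r_1>0$ such that, for each $r\le r_1$,
some neighbourhood of $\theta^0$ has posterior mass at most $e^{-cK}$, with probability
tending to one.
\item[(iv)] Let $\theta^0\notin\Theta_*$. Suppose that the prior has a bounded density, that
$\|b(\theta)-b(\theta^0)\|\ge c\|\theta-\theta^0\|$ near $\theta^0$, and that the first $d$
coordinates of $X_\theta$ have uniformly bounded absolute moments of order $p+1$. Then every
deterministic tolerance sequence for which ABC is consistent has
$\alpha_T(\varepsilon_T)\le e^{-r_1K/2}$, with probability tending to one.
\end{description}
\end{theorem}

\begin{description}
\item[Remark 4] Part (ii) covers $\bar\alpha_T=T^{-a}$ for every $a\ge p/2$, the range to
which the fixed-dimensional theory of Frazier \textit{et al.} (2018) points. The set
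$\Theta_*$ is the same whichever root generated the data.

\item[Remark 5] The moment condition in (iv) holds in both classes of Theorem \ref{thm2},
since the coordinates are normalized sums of bounded variables, or Gaussian quadratic forms
with bounded mean and variance. If $\Theta_0$ is finite and [U4] holds, then by (i) and
Corollary \ref{cor1}(iii) every large enough $r$ gives consistency. An exponential number of
simulations is then sufficient as well as necessary.
\end{description}

\subsection{Success and Failure in the MA(2) Model}

\begin{example}[Effect of Many Additional Statistics]\upshape
Take $y_t=e_t+\theta_1e_{t-1}+\theta_2e_{t-2}$, with $\Theta$ inside the invertibility
region $|\theta_1|<1+\theta_2<2$. Use the lags $0,1,3,4,\dots,m$, with $K$ as in Theorem
\ref{thm2}(ii). The informative limits are $\gamma_0=1+\theta_1^2+\theta_2^2$ and
$\gamma_1=\theta_1(1+\theta_2)$, and
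\[
\sigma^2(\theta)=\gamma_0^2+2\gamma_1^2+2\theta_2^2 .
\]
Let $\theta_1^0\ne0$. The second coordinate of a root solves $u(t)=\gamma_0-1$, where
$u(t)=t^2+\gamma_1^2/(1+t)^2$ is strictly convex on $t>-1$. There are thus at most two
roots. Suppose that $\Theta$ contains two, with second coordinates $t_-<t_+$. Then
\[
t_+^2-t_-^2=\gamma_1^2\{(1+t_-)^{-2}-(1+t_+)^{-2}\}>0,
\]
so $t_-$ gives the quieter root. The truth is the noisier root exactly when
$u'(\theta_2^0)>0$, that is, when
\begin{equation}\label{bad}
\theta_2^0(1+\theta_2^0)>(\theta_1^0)^2 .
\end{equation}

Now take $\bar\alpha_T=T^{-a}$ with $a\ge1$. The value $\theta^0=(0.6,0.2)'$ used by FMR
violates \eqref{bad}, so the uninformative lags make ABC consistent. If the data come from
its twin, approximately $(0.5453,0.3204)'$, the posterior still concentrates at
$(0.6,0.2)'$. If they come from $(1/2,2/3)'$ it concentrates at $(5/6,0)'$, and so reports a
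moving average of order one. The Jacobian determinant of $(\gamma_0,\gamma_1)$ is
$2\theta_1^2-2\theta_2(1+\theta_2)$, which is non-zero under \eqref{bad}. Theorem
\ref{thm3}(iv) therefore applies, and no deterministic tolerance with subexponential cost
corrects these errors. Taking $\bar\alpha_T=e^{-rK}$ with $r$ large does correct them.
\end{example}

\begin{description}
\item[Remark 6] FMR caution that their check on the observed data cannot tell $\theta^0$
from another root. Example 3 shows that carrying the check far enough can itself produce the
wrong root. Under \eqref{bad} the posterior settles at the same false value throughout the
range of $K$ and for every $a\ge1$. Stability under further statistics, or under polynomial
increases in the simulation budget, is therefore no evidence of consistency.
\end{description}

\section{Restoring Consistency}

The preference for quiet roots can be cancelled by the noisy ABC device of Fearnhead and
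Prangle (2012), which Dean \textit{et al.} (2014) use to remove the bias of ABC maximum
likelihood.

\begin{corollary}\label{cor2}
In either class of Theorem \ref{thm2}, assume [P] and [U4]. Fix any $D>0$, take
$\varepsilon_T^2=DK/T$, and add independent $N(0,D/T)$ noise to each coordinate of
$\eta(y)$, once, before running the algorithm. Then ABC is consistent, and
$K^{-1}\log\alpha_T(\varepsilon_T)\ge-\sigma^2(\theta^0)/(2D)-o_P(1)$. Consequently, for
some sequence $D_T\to\infty$ it is consistent with acceptance rate $e^{-o_P(K)}$.
\end{corollary}

The exponential cost in Theorem \ref{thm3}(iv) is thus a property of the acceptance rule,
and not of the information in the statistics.

\section{Discussion}

Our results do not contradict the fixed-dimensional theory, but they show that its main
lesson does not survive in growing dimension. Injectivity of the binding function is no
longer necessary for consistency. When injectivity fails, the failure need not show itself
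through a diffuse or multimodal posterior. This strengthens the case for examining the
binding function directly by simulation, as in the second stage of the FMR diagnostic.

Several limitations remain. We study the exact ABC posterior under the Euclidean distance,
and not its Monte Carlo approximation. Theorem \ref{thm1} does not divide the mass between
tied minimizers. Arbitrarily small tolerances are covered only for Gaussian moving averages,
and we do not claim that the ranges of $K$ are the widest possible.

\section{Appendix: Proofs}

\begin{proof}[Proof of Theorem 1]
We first evaluate the smoothed densities, then pass to acceptance probabilities, and finally
integrate over the prior.

\Part{1} By [U1], the matrix $M=(G_\theta+v)^{-1}$ and the expression whose limit defines
$\Psi$ are Lipschitz in $(\theta,v)\in\Theta\times[0,\infty)$, uniformly in $T$. The latter
also has a uniformly bounded second derivative in $v$. Hence the convergence is locally
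uniform, and $\Psi$ is Lipschitz and is continuously differentiable in $v$. Taking $t=1$ for
a lower bound, and using $\Psi(\theta,v)\le\Psi(\theta,0)+\frac12\log(1+v/c)$ for an upper
bound, gives
\begin{equation}\label{Jcont}
|J(\theta,D)-J(\theta,0)|\le CD .
\end{equation}
In particular $J(\cdot,D)$ is finite, and it is Lipschitz uniformly in $D$.

Let $P_d$ project onto the first $d$ coordinates. Apply [U2] to $I$, $M$ and $MP_dM$ on a
finite net of values of $(\theta,v)$. This gives $x'Mx=\tr(MG_0)+o_P(K)$ and
$\|P_dMx\|^2=o_P(K)$, uniformly over $\theta$ and bounded $v$. Since
$\Delta_\theta=P_d\Delta_\theta$, for $\|\Delta_\theta\|\le A\sqrt K$ we have
\[
w_\theta'Mw_\theta=\tr(MG_0)+\Delta_\theta'M\Delta_\theta+o_P(K).
\]
Put $\ell_T(\theta,v)=K^{-1}\log\{(2\pi)^{K/2}p_{\theta,v}(w_\theta)\}$. By [U3] with $A$
large, the following hold in probability, uniformly in $v\in\mathcal V$:
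\begin{description}
\item[(a)] $\ell_T\le-\Psi+o(1)$, uniformly on $\Theta$;
\item[(b)] $\ell_T=-\Psi+o(1)$, uniformly on $\{\|\Delta_\theta\|\le1\}$;
\item[(c)] $\ell_T\to-\infty$, uniformly on compact subsets of $\Theta\setminus\Theta_0$,
where $\|\Delta_\theta\|\ge c\sqrt T$.
\end{description}
Only countably many intervals and compact sets are needed. Every subsequence therefore has a
further subsequence along which (a)--(c) and $D_T\to D$ hold almost surely. It suffices to
argue along such a subsequence, with the data fixed.

\Part{2} We use the tilting argument of the G\"artner--Ellis theorem, as do Dembo and
Kontoyiannis (2002), with a normalization that allows $D_T\to0$. Let
$Q_T(\theta)=K^{-1}\log\{D_T^{-K/2}L_T(\theta)\}$, and let $\theta_T\to\theta$. Let $\mu_T$
be $D_T^{-K/2}$ times the law of $\|X_{\theta_T}-w_{\theta_T}\|^2/(D_TK)$. Then
$Q_T(\theta_T)=K^{-1}\log\mu_T[0,1]$, and for $t>0$,
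\begin{equation}\label{laplace}
K^{-1}\log\int e^{-Kts/2}\mu_T(ds)=-\tfrac12\log t+\ell_T(\theta_T,D_T/t).
\end{equation}
Since $\mathbb I[s\le1]\le e^{Kt(1-s)/2}$, (a) gives
$\limsup Q_T(\theta_T)\le-J(\theta,D)$. If $\theta\notin\Theta_0$, (c) gives
$Q_T(\theta_T)\to-\infty$.

Now let $\|\Delta_{\theta_T}\|\le1$. By (b), \eqref{laplace} converges to
$\Lambda(t)=-\frac12\log t-\Psi(\theta,D/t)$. This function is convex, non-increasing and
continuously differentiable, and $\Lambda(t)/t\to0$ as $t\to\infty$. Hence
$s_t=-2\Lambda'(t)$ decreases continuously to zero. Under the probability measure
proportional to $e^{-Kts/2}\mu_T(ds)$, Chernoff's bound shows that $s\to s_t$ in
probability. If $s_t<1$, it follows that
\[
\liminf Q_T(\theta_T)\ge\Lambda(t)+ts_t/2\ge-J(\theta,D)-t(1-s_t)/2 .
\]
Let $t$ decrease to $t_0=\inf\{t>0:s_t<1\}$. Either $t_0=0$ or $s_{t_0}=1$, so the last term
vanishes. Thus $Q_T(\theta_T)\to-J(\theta,D)$.

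\Part{3} By Part 2 and compactness,
\[
\limsup K^{-1}\log\int_Fe^{KQ_T}d\Pi\le-\inf_{F\cap\Theta_0}J(\cdot,D).
\]
If $\theta\in O\cap\Theta_0$, the ball of radius $c/\sqrt T$ about $\theta$ eventually lies
in $O\cap\{\|\Delta\|\le1\}$. Its prior mass is at least $cT^{-p/2}=e^{-o(K)}$, and $Q_T$
converges uniformly on it to $-J(\theta,D)$. Hence
\[
\liminf K^{-1}\log\int_Oe^{KQ_T}d\Pi\ge-\inf_{O\cap\Theta_0}J(\cdot,D).
\]
Taking $F=O=\Theta$ gives \eqref{rate}, and taking ratios gives the other assertions.
\end{proof}

\begin{proof}[Proof of Theorem 2(i)]
All bounds are uniform in $\theta$, which we suppress. Write $X=S_T$, where
$S_t=\xi_1+\dots+\xi_t$. The $\xi_t$ are i.i.d.\ and centred, with covariance $G/T$ and
$\|\xi_t\|\le C\sqrt{K/T}$. For symmetric $M$ of bounded norm, $E(X'MX)=\tr(MG)$ and
\[
\operatorname{Var}(X'MX)\le T\operatorname{Var}(\xi_1'M\xi_1)+2\tr(MG)^2\le CK^2/T+CK.
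\]
This proves [U2].

If $\|\lambda\|=\sqrt K$, then $|\lambda'\xi_t|\le CK/\sqrt T\le1$ for large $T$, so that
$Ee^{\lambda'X}\le e^{CK}$. We use the identity
\begin{equation}\label{tilt}
p_v(w)=e^{-\lambda'w+v\|\lambda\|^2/2}\,E\{e^{\lambda'X}\phi_v(w-v\lambda-X)\}.
\end{equation}
Take $\lambda=\sqrt K\Delta/\|\Delta\|$ and bound $\phi_v$ by $(2\pi v)^{-K/2}$. Since
$\|x\|\le C\sqrt K$ with probability tending to one, [U3(2)] follows. Doob's inequality,
applied over a $\frac12$-net of the unit sphere with at most $5^K$ points, also gives
\begin{equation}\label{doob}
P\{\max_t\|S_t\|>\gamma\sqrt K\}\le e^{CK-\gamma K/2}.
\end{equation}

For [U3(1)] we use a multiplicative form of Lindeberg's replacement method. Fix
$\|w\|\le A\sqrt K$ and $v\in\mathcal V$. Let $\gamma\to\infty$ so slowly that
$\delta=\gamma K/\sqrt T$ satisfies $\delta\gamma^2\to0$. Put $V_t=v+(1-t/T)G$ and
$Y_t=\phi_{V_t}(w-S_t)$, so that $Y_0=\phi_{G+v}(w)$ and $EY_T=p_v(w)$. Suppose that
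$\|S_{t-1}\|\le\gamma\sqrt K$, and put $u=w-S_{t-1}$ and $a=V_t^{-1}u$. Then
$Y_t=\phi_{V_t}(u)e^W$, where $W=a'\xi_t-\frac12\xi_t'V_t^{-1}\xi_t$. Given the past,
\[
|W|\le C\delta,\qquad EW=-\frac{\tr(V_t^{-1}G)}{2T},\qquad
EW^2=\frac{a'Ga}{T}+O(\delta K/T)=O(\gamma^2K/T).
\]
Since $E|W|^3\le C\delta EW^2$, Taylor expansion gives
\[
\log Ee^W=\frac{a'Ga-\tr(V_t^{-1}G)}{2T}+O(\delta\gamma^2K/T).
\]
As $V_{t-1}=V_t+G/T$, the same expansion holds for
$\log\{\phi_{V_{t-1}}(u)/\phi_{V_t}(u)\}$. The conditional mean of $Y_t$ is therefore
$Y_{t-1}\exp\{O(\delta\gamma^2K/T)\}$.

Let $\nu$ be the first $t$ with $\|S_t\|>\gamma\sqrt K$, or $T$ if there is none. Iterating
gives $EY_\nu=e^{o(K)}Y_0$. By \eqref{doob},
$|EY_T-EY_\nu|\le(2\pi v)^{-K/2}e^{CK-\gamma K/2}$. This is negligible beside
$Y_0\ge e^{-CK}$, and [U3(1)] follows.
\end{proof}

\begin{proof}[Proof of Theorem 2(ii)]
Condition [U0] is immediate. We again suppress $\theta$, noting that $c\le f\le C$ by
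compactness. For $a\in\mathbb R^{\mathcal L}$ and an even function $\chi$, put
\[
\hat a(\omega)=\sum_{j\in\mathcal L}a_j\cos j\omega,\qquad \|a\|_*=\|\hat a\|_\infty,\qquad
\mathcal C\chi=(\av{\chi\cos j\omega})_{j\in\mathcal L}.
\]
Then $\|a\|^2\le2\av{\hat a^2}\le2\|a\|^2$ and $\|a\|/\sqrt2\le\|a\|_*\le\sqrt K\|a\|$. The
$L^1$ bound for the Dirichlet kernel gives $\|\mathcal C\chi\|_*\le C\log T\,\|\chi\|_\infty$.
Set
\[
\kappa=\sqrt{K\log T},\qquad\tau=\kappa/\sqrt T,\qquad\delta=\tau\log T.
\]
The growth condition on $K$ says that $\delta\kappa^2=o(K)$. We show that $X$ has a
continuous density $p_0$ and that, for fixed $A$ and $v_1$,
\begin{equation}\label{llt}
\log p_v(w)=\log\phi_{G+v}(w)+o(K)\quad\text{uniformly over }\theta,\
\|w\|_*\le A\kappa,\ 0\le v\le v_1 .
\end{equation}
Part 1 collects algebraic facts, Part 2 proves the upper bound in \eqref{llt}, Parts 3 and 4
prove the lower bound, and Part 5 deduces [U2] and [U3$^+$].

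\Part{1} We have $Ga=2\mathcal C(g\hat a)$ and $a'Ga=2\av{g\hat a^2}$, which gives the
eigenvalue and Lipschitz bounds in [U1]. Since $g$ is a trigonometric polynomial of degree
at most $2q$, the matrix $G$ agrees, outside a bounded number of rows and columns, with the
circulant matrix whose eigenvalues are $g(2\pi l/K)$, $1\le l\le K$. Such a perturbation
changes the traces and log-determinants in [U1] and \eqref{spec} by $O(1)$, so \eqref{spec}
follows from Riemann sums. The same argument applies to sines, and it extends to continuous
positive $g$ by uniform approximation, as required in Example 2.

Let $w=(G+v)a$, so that $\|a\|\le C\|w\|_*$. The cosine coefficients of $(g+v)\hat a$ and of
$\hat w$ agree on $\mathcal L$. The former has at most $3q+1$ other non-zero coefficients,
each of size at most $C\|a\|$. Dividing by $g+v$ gives
\begin{equation}\label{res}
\|(G+v)^{-1}w\|_*\le C\|w\|_*\qquad(v\ge0).
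\end{equation}

Let $\Gamma(\chi)$ be the $T\times T$ Toeplitz matrix with entries
$\av{\chi\cos(s-t)\omega}$. Write $z=Le$, with $e=(e_{1-q},\dots,e_T)'$, and put
\[
\Sigma=LL'=\Gamma(f),\qquad H_a=\Gamma(\hat a)/\sqrt T,\qquad M_a=L'H_aL.
\]
Only the lags in $\mathcal J$ can be biased, so $\|EX\|\le C/\sqrt T$. Also,
\begin{equation}\label{quad}
a'(X-EX)=z'H_az-\tr M_a=e'M_ae-\tr M_a,\qquad\|M_a\|\le C\|a\|_*/\sqrt T.
\end{equation}
The $(s,t)$ entry of $M_a$ vanishes for $|s-t|>m+q$. For $1\le s,t\le T-q$ it equals
$\av{f\hat a\cos(s-t)\omega}/\sqrt T$. Each of the remaining $2q$ rows and $2q$ columns has
norm at most $\|M_a\|$. By Parseval's identity,
\begin{equation}\label{frob}
2\tr M_a^2\le a'Ga+C\|a\|_*^2/T.
\end{equation}

Consider the $T_1=T-2m-3q$ rows of $M_a$ with $m+q<s\le T-m-2q$. Each is a shift of the full
coefficient sequence of $f\hat a/\sqrt T$. For $\beta>0$, the corresponding principal
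submatrix of $I+\beta M_a^2$ is therefore Toeplitz, with symbol $\chi=1+\beta g\hat a^2/T$.
Its determinant is a product of $T_1$ finite-past prediction variances, each at least
$\exp\av{\log\chi}$ by the Kolmogorov--Szeg\H{o} formula. All eigenvalues of
$I+\beta M_a^2$ are at least one, so interlacing gives
\begin{equation}\label{szego}
\log\det(I+\beta M_a^2)\ge T_1\av{\log(1+\beta g\hat a^2/T)}.
\end{equation}

\Part{2} We claim that, uniformly over $\|\lambda\|_*\le A\kappa$, $0\le v\le v_1$ and all
$w$,
\begin{equation}\label{upper}
\log p_v(w)\le\log\phi_{G+v}(0)-\lambda'w+\tfrac12\lambda'(G+v)\lambda+o(K).
\end{equation}
By \eqref{res}, the choice $\lambda=(G+v)^{-1}w$ then gives the upper bound in \eqref{llt}.

Since $\|M_\lambda\|\le C\tau$, \eqref{quad} and \eqref{frob} give
\[
\log Ee^{\lambda'X}=-\tfrac12\log\det(I-2M_\lambda)-\tr M_\lambda+o(1)
\le\tfrac12\lambda'G\lambda+o(K).
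\]
Let $E_\lambda$ denote expectation under the law tilted by $e^{\lambda'X}$. Under this law
$e\sim N(0,S)$, where $S=(I-2M_\lambda)^{-1}$ has eigenvalues at least $1-C\tau$. The
singular values of $S^{1/2}M_\xi S^{1/2}$ are at least $1-C\tau$ times those of $M_\xi$.
With $\beta=4(1-C\tau)^2$, \eqref{szego} yields
\[
|E_\lambda e^{i\xi'X}|\le\det(I+\beta M_\xi^2)^{-1/4}
\le\exp\left\{-\tfrac14T_1\av{\log(1+\beta g\hat\xi^2/T)}\right\}.
\]
The density $\phi_v$ is at most $\sqrt2$ times the Gaussian density in which the variance of
the lag zero coordinate, if present, is doubled. The latter has Fourier transform
$\exp(-v\langle\hat\xi^2\rangle)$. By Fourier inversion,
\[
\sup_uE_\lambda\phi_v(u-X)\le\frac{\sqrt2\,\mathcal I}{(2\pi)^K},\qquad
\mathcal I=\int_{\mathbb R^K}\exp\av{-\tfrac14T_1\log(1+\beta g\hat\xi^2/T)-v\hat\xi^2}d\xi.
\]

To bound $\mathcal I$ we use the geometric Brascamp--Lieb inequality (Ball, 1989): if unit
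vectors $n_l$ and weights $k_l>0$ satisfy $\sum_lk_ln_ln_l'=I$, then for integrable
$F_l\ge0$,
\[
\int\prod_lF_l(\zeta'n_l)^{k_l}d\zeta\le\prod_l\Big(\int F_l\Big)^{k_l}.
\]
Let $\mathbf c(\omega)$ have coordinates $\sqrt2\cos j\omega$, $j\in\mathcal L$, except that
the coordinate at lag zero is $1$. Put $k(\omega)=\|\mathbf c(\omega)\|^2$ and
$n(\omega)=\mathbf c(\omega)/\sqrt{k(\omega)}$. Cosines at consecutive lags do not vanish
together, so $0<k\le2K$. Also $\av{k\,nn'}=I$ and $\av k=K$. Let $\zeta$ be $\xi$ with its
lag zero coordinate multiplied by $\sqrt2$. Then $d\xi\le d\zeta$ and
$\hat\xi^2=k(\zeta'n)^2/2$. The integrand of $\mathcal I$ equals
$\exp\av{k\log F_\omega(\zeta'n)}$, where
\[
F_\omega(s)=\left(1+\frac{\beta gks^2}{2T}\right)^{-T_1/(4k)}e^{-vs^2/2}
=E\exp\left\{-\left(\frac{\beta T_1}{4T}gU+v\right)\frac{s^2}2\right\}.
\]
Here $U$ is a gamma variable with mean one and shape $T_1/(4k)\ge T_1/(8K)\to\infty$. Thus
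$E\max(1,U^{-1/2})\to1$. Since also $\beta T_1/(4T)\to1$, we obtain, uniformly in $\omega$
and $v\ge0$,
\[
\int F_\omega(s)\,ds\le\{1+o(1)\}\sqrt{2\pi/(g(\omega)+v)}.
\]
The identity $\av{k\,nn'}=I$ remains exact when the average is taken over a regular grid of
more than $2m$ frequencies. Apply the inequality on such grids, and refine them using
Fatou's lemma. This gives
\[
\log\mathcal I\le\tfrac12K\log(2\pi)-\tfrac12\av{k\log(g+v)}+o(K).
\]
Now $k=K+\sum_{j\in\mathcal L,j>0}\cos2j\omega$. By the Cauchy--Schwarz inequality and
Part 1,
\[
\av{k\log(g+v)}=K\av{\log(g+v)}+O(\sqrt K)=\log\det(G+v)+o(K).
\]
Together with \eqref{tilt}, this proves \eqref{upper} for $v>0$. The bound on $\mathcal I$
at $v=0$ shows that the characteristic function of $X$ is integrable. Hence $X$ has a
bounded continuous density $p_0$, and \eqref{upper} extends to $v=0$.

\Part{3} We next show that a small linear filter applied to $z$ acts on $X$ almost as a
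translation. For a finitely supported sequence $u$, let $u^\vee=\sum_tu_te^{it\omega}$. Let
$N(u)$ be the supremum of $\|(u\mathbb I_{\mathcal T})^\vee\|_\infty$ over integer intervals
$\mathcal T$ with at most $m$ points. Extend $z$ by zero, so that
$X(z)=\sqrt T\,\mathcal C(|z^\vee|^2/T-f)$, and put
$\tilde f=\sum_{|j|\le5m}\eta_{|j|}(z)e^{ij\omega}$. For a suitable $C_0$, the event
\[
\mathcal E=\{\|X\|_*\le C_0\kappa,\ \ \|\tilde f-f\|_\infty\le C_0\tau,\ \ N(z)\le C_0\kappa\}
\]
has probability tending to one. To see this, recall that a trigonometric polynomial of
degree $O(m)$ is bounded by twice its maximum over a grid of $O(m)$ frequencies. At each
frequency, $\hat X$ and $\sqrt T(\tilde f-f)$ have the form $e'Me-\tr M+O(T^{-1/2})$, with
$\tr M^2\le CK$ and $\|M\|\le CK/\sqrt T$. The Hanson--Wright inequality (Rudelson and
Vershynin, 2013) states that
\begin{equation}\label{hw}
P\left\{|e'Me-\tr M|>C\big(\sqrt{s\tr M^2}+s\|M\|\big)\right\}\le2e^{-s}.
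\end{equation}
Taking $s=2\log T$ gives the first two bounds in $\mathcal E$. The third follows from a
union bound over $O(T^3)$ Gaussian variables with variance at most $CK$. In the same way, a
centred Gaussian vector $Z$ with covariance of bounded norm has $\|Z\|_*\le C\kappa$ with
probability tending to one.

Define $z^\lambda=(I+\Sigma H_\lambda)z$ and $\Xi(\lambda)=X(z^\lambda)$, a quadratic
polynomial in $\lambda$. We claim that, for each fixed $B$ and large $T$, on $\mathcal E$,
\begin{equation}\label{lin}
\|\Xi(\lambda)-X-G\lambda\|_*\le C\delta\kappa\qquad
\text{whenever }\|\lambda\|_*\le2B\kappa,
\end{equation}
where $C$ may depend on $B$. Put $h=\hat\lambda/\sqrt T$, so that $\|h\|_\infty\le C\tau$.
Let $h*$ and $f*$ denote convolution with the Fourier coefficients of $h$ and $f$, and let
$\mathcal P$ denote restriction to $[1,T]$. With $u=h*z$,
\[
z^\lambda=\tilde z+r,\qquad\tilde z=z+f*u,\qquad r=\mathcal P(f*\mathcal Pu)-f*u .
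\]

First, $\tilde z^\vee=(1+fh)z^\vee$. For $j\le m$, the polynomial $(1+fh)^2\cos j\omega$ has
degree at most $5m$, so $\mathcal C(|\tilde z^\vee|^2/T)=\mathcal C\{(1+fh)^2\tilde f\}$. On
$\mathcal E$ we have $(1+fh)^2\tilde f=\tilde f+2gh+O(\tau^2)$ uniformly in $\omega$. Hence
$\sqrt T\,\mathcal C(|\tilde z^\vee|^2/T-f)$ differs from $X+G\lambda$ by at most
$C\sqrt T\tau^2\log T=C\delta\kappa$ in the norm $\|\cdot\|_*$.

Second, the values of $u$ on an interval of $m$ points involve only $3m$ consecutive values
of $z$. Restricting Fourier coefficients to such an interval increases the supremum norm by
a factor of at most $C\log T$. Thus
\[
N(u)\le C\log T\,\|h\|_\infty N(z)\le C\delta\kappa .
\]
The operator $\mathcal P$ does not increase $N$, and $f*$ increases it by a bounded factor.
So $N(r)\le C\delta\kappa$ and $N(\tilde z)\le C\kappa$. The sequence $r$ is supported on
two intervals of $m+2q$ points, one at each end of the sample. In the Fourier coefficients
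of
\[
|(z^\lambda)^\vee|^2-|\tilde z^\vee|^2
=|r^\vee|^2+2\operatorname{Re}(r^\vee\overline{\tilde z^\vee})
\]
at lags up to $m$, we may replace $\tilde z$ by its restriction to the points within
distance $m$ of these intervals. After this replacement the right side is at most
$C\delta\kappa^2$ in absolute value. Its contribution to \eqref{lin} is therefore at most
$C\delta\kappa^2\log T/\sqrt T=C\delta^2\kappa$. This proves \eqref{lin}.

\Part{4} We obtain the lower bound by averaging a change of measure over $\lambda$ and
applying the area formula, in the spirit of Skovgaard (1990). Fix $w$ with
$\|w\|_*\le A\kappa$. Let $\mathcal U$ be a Euclidean ball about $w$ of radius at most
$1/T$, and let $\mathcal B=\{\lambda:\|\lambda\|_*\le B\kappa\}$. We work on $\mathcal E$.

By \eqref{res} and \eqref{lin}, we can fix $B$ so that, for large $T$ and each
$u\in\mathcal U$, the continuous map
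\[
\lambda\mapsto G^{-1}[u-X-\{\Xi(\lambda)-X-G\lambda\}]
\]
sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, so
$\mathcal U\subset\Xi(\mathcal B)$. Since $\Xi$ is quadratic, its derivative satisfies
$\nabla\Xi(\lambda)a=\{\Xi(\lambda+a)-\Xi(\lambda-a)\}/2$. Take $\lambda\in\mathcal B$ and
$\|a\|_*=B\kappa$. Then \eqref{lin} and \eqref{res} show that $G^{-1}\nabla\Xi(\lambda)$ has
operator norm at most $1+C\delta$ with respect to $\|\cdot\|_*$. Its eigenvalues obey the
same bound, so $|\det\nabla\Xi(\lambda)|\le e^{C\delta K}\det G$. By the area formula,
\begin{equation}\label{area}
\operatorname{vol}\{\lambda\in\mathcal B:\Xi(\lambda)\in\mathcal U\}
\ge e^{-o(K)}\operatorname{vol}(\mathcal U)/\det G.
\end{equation}

For $\lambda\in\mathcal B$ the map $z\mapsto z^\lambda$ has determinant
$\det(I+M_\lambda)>0$. A change of variables gives
\begin{equation}\label{change}
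P(X\in\mathcal U)=E\{\mathbb I[\Xi(\lambda)\in\mathcal U]\,e^{W_\lambda}\},\qquad
W_\lambda=\log\det(I+M_\lambda)-z'H_\lambda z-\tfrac12z'H_\lambda\Sigma H_\lambda z .
\end{equation}
By \eqref{quad} and \eqref{frob}, the first two terms of $W_\lambda$ together are at least
$-\lambda'X-\frac14\lambda'G\lambda-o(K)$. By \eqref{lin},
\[
4z'H_\lambda\Sigma H_\lambda z=\lambda'\{\Xi(\lambda)-\Xi(-\lambda)\}
=2\lambda'G\lambda+O(\delta\kappa^2).
\]
If $\Xi(\lambda)\in\mathcal U$, \eqref{lin} also gives
$\lambda'X=\lambda'w-\lambda'G\lambda+o(K)$. In that case
\[
W_\lambda\ge-\lambda'w+\tfrac12\lambda'G\lambda-o(K).
\]
The $N(G^{-1}w,G^{-1})$ density at $\lambda$ equals
$\det(G)\,\phi_G(w)\exp(\lambda'w-\frac12\lambda'G\lambda)$. Integrate \eqref{change} over
$\mathcal B$ against this density, restrict the expectation to $\mathcal E$, and use
\eqref{area}. The result is
\[
P(X\in\mathcal U)\ge P(\mathcal E)\operatorname{vol}(\mathcal U)\,\phi_G(w)\,e^{-o(K)}.
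\]
Shrinking $\mathcal U$ proves the lower bound in \eqref{llt} for $v=0$.

For $v>0$, integrate this bound against $\phi_v(w-\cdot)$. For every fixed $A_1$ we get
\[
p_v(w)\ge e^{-o(K)}\phi_{G+v}(w)\,P(\|Z\|_*\le A_1\kappa),\qquad
Z\sim N\big(w-v(G+v)^{-1}w,\ vG(G+v)^{-1}\big).
\]
By \eqref{res} and the Gaussian bound in Part 3, the last probability tends to one if $A_1$
is large. This completes the proof of \eqref{llt}.

\Part{5} The moment bounds in [U2] follow from \eqref{quad} and \eqref{frob}, applied to the
coordinate vectors. With probability tending to one, $x$ lies in
$\{\|w\|_*\le C_0\kappa\}$, where its density is at most $e^{o(K)}\phi_{G_0}$. Under
$\phi_{G_0}$, \eqref{hw} shows that $|x'Mx-\tr(MG_0)|>sK$ has probability at most
$2e^{-cK}$, for each fixed $s>0$. This proves [U2].

Since $\|\Delta\|_*\le\sqrt d\,\|\Delta\|$, \eqref{llt} gives [U3(1)] on $(0,v_1]$. Finally,
take $\lambda=\sqrt K\Delta/\|\Delta\|$ in \eqref{upper}. As $\|x\|\le C\sqrt K$ with
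probability tending to one, this gives [U3(2)] on $(0,v_1]$.
\end{proof}

\begin{proof}[Proof of Corollary 1]
The eigenvalues $\mu_i$ of $G_\theta^{-1/2}G_0G_\theta^{-1/2}$ lie in $[c,C]$. Hence
\begin{equation}\label{kl}
J(\theta,0)-J(\theta^0,0)=\lim\frac1{2K}\sum_i(\mu_i-1-\log\mu_i)
\ge c\liminf\frac{\tr(G_\theta-G_0)^2}{K}.
\end{equation}
By [U4], $\theta^0$ is the unique minimizer of $J(\cdot,0)$ over $\Theta_0$, which gives
(i). By \eqref{Jcont} and compactness, the minimizers of $J(\cdot,D)$ converge to $\theta^0$
as $D\to0$. This gives (iii). For (ii), choose $D^{(n)}\in(0,1/n)$ with all minimizers within
$1/n$ of $\theta^0$. By Theorem \ref{thm1} there are increasing integers $T_n$ such that, at
$D^{(n)}$ and for $T\ge T_n$, the expected posterior mass farther than $2/n$ from $\theta^0$
is below $1/n$. Take $D_T=D^{(n)}$ for $T_n\le T<T_{n+1}$.
\end{proof}

\begin{proof}[Proof of Theorem 3]
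\Part{1} The substitution $s=t/D$ gives $2R(\theta,D)=\sup_{s>0}\{\Phi_\theta(s)-sD\}$, where
\[
\Phi_\theta(s)=\lim K^{-1}\left[\log\det(I+sG_\theta)+s\tr\{(I+sG_\theta)^{-1}G_0\}\right].
\]
By [U1], $0\le s\{\sigma^2(\theta)+\sigma^2(\theta^0)\}-\Phi_\theta(s)\le Cs^2$. So
$R(\theta,\cdot)$ is convex, non-increasing and non-negative, and it vanishes exactly when
$D\ge\sigma^2(\theta)+\sigma^2(\theta^0)$. It is therefore strictly decreasing where it is
positive. It is also Lipschitz in $\theta$ uniformly in $D$, and by \eqref{Jcont} it tends
to infinity, uniformly in $\theta$, as $D\to0$. The stated properties of $\mathcal R$
follow. Moreover, the minimizers of $R(\cdot,D_*)$ over $\Theta_0$ are exactly the points of
$\Theta_*$.

Let $D_T$ be deterministic with $\liminf D_T>D_*$. Put
$\bar\varepsilon_T=\min(\varepsilon_T,1)$, and fix $\theta^*\in\Theta_*$. If
$\|\theta-\theta^*\|\le c_1\bar\varepsilon_T$, then $\|\Delta_\theta\|\le Cc_1\sqrt{D_TK}$
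and $\sigma^2(\theta)\le\sigma^2(\theta^*)+Cc_1$. For small $c_1$, \eqref{second} then gives
$E\{\|X_\theta-w_\theta\|^2\mid y\}\le(1-c)D_TK$, with probability tending to one. By
Markov's inequality and [P],
\begin{equation}\label{mass}
\int_{\|\theta-\theta^*\|\le c_1\bar\varepsilon_T}L_T\,d\Pi\ge c\,\bar\varepsilon_T^{\,p}.
\end{equation}

\Part{2} For fixed $D$, \eqref{rate} gives
$\alpha_T(\sqrt{DK/T})=\exp\{-K\mathcal R(D)+o_P(K)\}$. With probability tending to one,
this is below $\bar\alpha_T$ if $D<\mathcal R^{-1}(r)$. It is above $\bar\alpha_T$ if
$D>\mathcal R^{-1}(r)$: for $r>0$ by the same formula, and for $r=0$ by \eqref{mass} and
$\bar\alpha_T=o\{(K/T)^{p/2}\}$. Since $\alpha_T(\cdot)$ is monotone, (i) follows. Part (ii)
then follows from Theorem \ref{thm1} with $D=D_*$.

If $\theta^0\notin\Theta_*$, then $R(\theta^0,D_*)>0=\mathcal R(D_*)$. By continuity,
$R(\theta^0,D)>\mathcal R(D)$ on some interval $[D_1,D_*]$ with $0<D_1<D_*$. Theorem
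\ref{thm1} gives (iii), with $r_1=\mathcal R(D_1)$.

\Part{3} Let $\varepsilon_T$ be as in (iv). By Part 2, $D_T$ has no limit point in
$[D_1,D_*]$. Suppose that $D_T\to D\in(D_*,\infty]$ along a subsequence. When
$\|x\|\le C\sqrt K$, acceptance requires
$\|\Delta_\theta\|\le C\sqrt T\varepsilon_T+\|P_dX_\theta\|$. By Markov's inequality, near
$\theta^0$,
\[
L_T(\theta)\le\min\{1,\ C(\varepsilon_T/\|\theta-\theta^0\|)^{p+1}\}.
\]
The prior integral of this bound over a small neighbourhood of $\theta^0$ is at most
$C\bar\varepsilon_T^{\,p}$. We may take that neighbourhood to be disjoint from the ball in
\eqref{mass}. Its posterior mass then stays away from one, which contradicts consistency.
Hence $D_T\le D_1$ for large $T$, and \eqref{rate} at $D_1$ proves (iv).
\end{proof}

\begin{proof}[Proof of Corollary 2]
The perturbation replaces $x$ by $x+\sqrt DZ$, with $Z$ standard normal. This vector
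satisfies the last part of [U2] with $G_0+D$ in place of $G_0$. The proofs of [U3] used only
the bound $\|x\|\le C\sqrt K$ and, in class (ii), the bound $\|x\|_*\le C\kappa$. Both are
preserved. By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence
along which
\[
\Phi^\circ_\theta(s)=\lim K^{-1}\left[\log\det(I+sG_\theta)
+s\tr\{(I+sG_\theta)^{-1}(G_0+D)\}\right]
\]
exists for all $\theta$ and $s>0$. Along it, the proof of Theorem \ref{thm1} applies with
$R$ replaced by $R^\circ(\theta,D)=\frac12\sup_{s>0}\{\Phi^\circ_\theta(s)-sD\}$.

For $\mu>0$, the function $\log(1+s\mu)+s(\mu+D)/(1+s\mu)-sD$ is concave in $s$ and
stationary at $s=1/D$. Averaging over the eigenvalues of $G_0$ shows that at $\theta^0$ the
supremum is attained at $s=1/D$, and that
\[
R^\circ(\theta^0,D)=\lim(2K)^{-1}\log\det(I+G_0/D)\le\sigma^2(\theta^0)/(2D).
\]
For any other root,
\[
R^\circ(\theta,D)-R^\circ(\theta^0,D)
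\ge\tfrac12\{\Phi^\circ_\theta(1/D)-\Phi^\circ_{\theta^0}(1/D)\}.
\]
The right side is the limit in \eqref{kl} for the matrices $G_\theta+D$ and $G_0+D$, so it
is positive by [U4]. This proves the assertions for fixed $D$. The last assertion follows by
the diagonal argument used for Corollary \ref{cor1}(ii), with $D^{(n)}=n$.
\end{proof}

\end{document}
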